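\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\SW}{\mathrm{SW}}
\newcommand{\fin}{f_{\mathrm{in}}}
\newcommand{\fov}{f_{\mathrm{over}}}

\begin{document}

\title{\bf A Short Proof of the Distortion Lower Bound\\ for Deterministic Distributed Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study elections in which agents with unit-sum values for $m$ alternatives vote in $k$ districts of $\lambda$ agents each. Every district elects a representative alternative, and one of the representatives wins. Filos-Ratsikas and Voudouris showed, by a $k$-round exchange argument, that every deterministic ordinal mechanism of this form has distortion $\Omega(km^2)$. We give a three-paragraph proof that replaces the exchange argument by one pigeonhole step. It applies whenever $k=O(m)$ and $\lambda=\Omega(m)$, which is the entire range in which the bound is true. We then use the same step to answer two questions of these authors. In the same range, and for $m\ge 8$ and $k,\lambda\ge 2$, the $\Omega(km)$ bound for deterministic cardinal mechanisms needs no unanimity assumption, and the $\Omega(km^2)$ bound for ordinal mechanisms that randomize only over the representatives needs no tie-breaking assumption.
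\end{abstract}

\section{Introduction}
Many collective decisions are taken in two stages: separate groups of people each settle on a proposal, and one of the proposals is then adopted. Information is lost along the way, since the second stage does not see how much support a proposal had, and the first often sees only rankings. The {\em distortion}, introduced by \citet{PR06}, measures the cost of such losses. It is the worst-case ratio between the best achievable social welfare and the social welfare of the chosen alternative.

\citet{FMV20} brought this measure to elections with $m$ alternatives and $k$ districts. For districts of equal size, they proved that using {\sc Plurality} in both stages gives distortion $O(km^2)$, and that no deterministic ordinal rule in the first stage does asymptotically better. \citet{FV23} then showed that changing the second stage does not help either: {\em every} deterministic ordinal distributed mechanism has distortion $\Omega(km^2)$. This result, their Theorem~3.4, is the subject of the present paper.\footnote{Theorem numbers and comparisons refer to the arXiv version of \citep{FV23}.}

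\subsection{Revisiting the lower bound}
The bad instance of \citet{FV23} has one {\em divided} district, whose first-place votes are spread over $m/2$ alternatives, and $k-1$ unanimous districts. If the representative of the divided district wins, then the winner has very few supporters and the distortion is large. The difficulty is to make this happen, as the mechanism controls both who represents the divided district and which representative wins.

Their proof, the only one we know of, does so in $k$ rounds. It maintains a list of representatives and a reserve of further alternatives. Each round builds a new divided district around the winner of the current list. According to the outcome in that district, the proof either stops or exchanges a member of the list, until every member represents some divided district.

We avoid these rounds by choosing in the opposite order. We first collect {\em all} the alternatives that can win the second stage while representing few districts. By the pigeonhole principle, there are at least $\lfloor m/2\rfloor$ of them. We then divide a single district among these alternatives, so that it no longer matters which of them the district elects.

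\subsection{Our Contributions}
All our results are for unit-sum valuations and districts of a common size $\lambda$. Table~\ref{tab:results} lists the bounds.

\begin{table}[t]
\centering
\small
\begin{tabular}{|l|c|c|}
\hline
Class of mechanisms & Best possible distortion & Range \\ \hline
Ordinal, deterministic & $\Theta(m\min\{k,m\}\min\{\lambda,m\})$ & $m\ge4$, $k\lambda\ge2$ \\
Cardinal, deterministic & $\Theta(m\min\{k,m\})$ & $m\ge8$, $k\ge2$ \\
Ordinal, randomized-of-deterministic & $\Theta(m\min\{k,m\}\min\{\lambda,m\})$ & $m\ge8$, $\lambda\ge2$ \\ \hline
\end{tabular}
\caption{The bounds proved in this paper. For $k=O(m)$ and $\lambda=\Omega(m)$, the three rows read $\Theta(km^2)$, $\Theta(km)$ and $\Theta(km^2)$.}
\label{tab:results}
\end{table}

\smallskip\noindent
{\bf Deterministic Mechanisms.}
Our main contribution is the proof of Theorem~\ref{thm:main}, which gives the $\Omega(km^2)$ bound with no induction and no appeal to other results. \citet{FV23} state the bound without conditions, but their construction takes $m\ge 2k$ and $\lambda$ divisible by $m/2$. Ours works for all $k$ and $\lambda$, and yields $\Omega(km^2)$ whenever $k=O(m)$ and $\lambda=\Omega(m)$. Both conditions are necessary (Corollary~\ref{cor:tight}).

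For cardinal mechanisms, \citet{FV23} proved a bound of $\Omega(km)$ when $m>k$ and the in-district rule is unanimous, and asked whether unanimity can be dropped. Theorem~\ref{thm:cardinal} shows that it can, for $m\ge8$ and $k\ge2$.

\smallskip\noindent
{\bf Randomized Mechanisms.}
They also considered ordinal mechanisms in which only the second stage is randomized, and asked whether the $\Omega(km^2)$ bound holds without assuming a fixed tie-breaking order. Theorem~\ref{thm:randomized} shows that it does, for $m\ge8$ and $\lambda\ge2$, again with $k=O(m)$ and $\lambda=\Omega(m)$. Neither extension is needed for the main proof.

\subsection{Further Related Work}
Several ingredients of our proofs are not new. The observation that a representative must be someone's first choice, and the combination of divided and unanimous districts, are Lemmas~3.2 and~3.3 of \citet{FV23}; we reprove what we use. Making the supporters of the winner indifferent, while everybody else values a common second choice, is the device behind the centralized $\Omega(m^2)$ lower bound \citep{CP11,CNPS17}. What is new in Theorem~\ref{thm:main} is the way the bad instance is found.

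Distributed voting has also been studied under metric preferences \citep{AFV22}. In that setting, \citet{V25} handles the case $k>m$ by letting representatives repeat, as we do. \citet{AKNPS25} record the pairwise choices of the in-district rule in a {\em bias tournament} and pick an alternative that loses often; we borrow this idea for the first step of Theorem~\ref{thm:cardinal}. The averaging in Theorem~\ref{thm:randomized} is a standard leave-one-out argument, as in the sampling lemma of \citet{GW01}. For the wider literature on distortion, see the survey of \citet{AFSV21}.

\section{Preliminaries}
An instance has a set $A$ of $m\ge2$ {\em alternatives} and $n=k\lambda$ {\em agents}, who are split into $k$ {\em districts} of size $\lambda$. Agent $i$ has a value $v_i(a)\ge0$ for each $a\in A$, and $\sum_{a\in A}v_i(a)=1$. She also has a ranking of $A$ along which her values do not increase.\footnote{As in \citep{FV23}, equal values may be ranked in any order. The ordinal bounds do not depend on this convention, since an arbitrarily small perturbation makes the values strictly decreasing along the same rankings.} Values that we do not specify are $0$.

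\subsection{Mechanisms}
A {\em distributed mechanism} $\fov$-of-$\fin$ runs in two steps:
\begin{itemize}
\item The {\em in-district} rule $\fin$ maps the preferences of the agents in each district to an alternative, the {\em representative} of that district.
\item The {\em over-districts} rule $\fov$ receives the list of the $k$ representatives and returns one of its entries, the {\em winner}.
\end{itemize}
The mechanism is {\em ordinal} if $\fin$ sees only the rankings, and {\em cardinal} if it sees the values. The rule $\fin$ is deterministic throughout, so copies of a district have the same representative wherever they occur. The mechanism is {\em deterministic} if $\fov$ is deterministic too, and {\em randomized-of-deterministic} if $\fov$ may pick an entry at random. Both rules may depend on the names of the alternatives and on the order of their inputs.

\subsection{Social Welfare and Distortion}
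The {\em social welfare} of an alternative $a$ is $\SW(a)=\sum_i v_i(a)$. For given $m$, $k$ and $\lambda$, the {\em distortion} of a mechanism is the supremum over all instances of
\[
\frac{\max_{a\in A}\SW(a)}{\mathbb{E}[\SW(w)]},
\]
where $w$ is the winner. The ratio is infinite if the denominator is $0$.

\section{Deterministic mechanisms}
We begin with the ordinal lower bound. Given a positive integer $h$, call a list of $\ell$ alternatives {\em balanced} if no alternative occurs in it more than $\lceil \ell/h\rceil$ times. Cycling through any $h$ alternatives produces a balanced list of any length. For $\ell\le h$, balanced simply means that the entries are distinct.

\begin{theorem}\label{thm:main}
Let $h=\lfloor m/2\rfloor$ and $t=\lceil k/h\rceil\lceil\lambda/h\rceil$. Every deterministic ordinal distributed mechanism has distortion at least
\[
1+\frac m2\left(\frac nt-1\right).
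\]
In particular, the distortion is $\Omega(km^2)$ whenever $k=O(m)$ and $\lambda=\Omega(m)$.
\end{theorem}

\begin{proof}
We may assume that the representative of a district is always ranked first by one of its agents. Otherwise, take $k$ copies of an offending district and give every agent value $1$ for her first choice; the winner has social welfare $0$, and the distortion is infinite. Now fix an alternative $x$. For each $a\ne x$, fix a ranking with $a$ first and $x$ second, and say that an agent with this ranking {\em votes for} $a$.

Let $W$ be the set of alternatives that $\fov$ returns on balanced lists in $(A\setminus\{x\})^k$. Any $h$ alternatives other than $x$ can fill such a list, so one of them is in $W$. Hence $|W|\ge(m-1)-(h-1)\ge h$, and we can form a district $d$ whose $\lambda$ votes are a balanced list of members of $W$. The representative $w$ of $d$ then lies in $W$. That is, $w=\fov(y_1,\ldots,y_k)$ for some balanced list $(y_1,\ldots,y_k)$ that avoids $x$.

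Let the $j$-th district be a copy of $d$ if $y_j=w$, and let all its agents vote for $y_j$ otherwise. The representatives are $y_1,\ldots,y_k$, so $w$ wins. It receives $s\le t$ votes, as there are at most $\lceil k/h\rceil$ copies of $d$, each with at most $\lceil\lambda/h\rceil$ votes for $w$. Give these $s$ agents value $1/m$ for every alternative, and give every other agent value $1/2$ for each of her first two choices. Then
\[
\frac{\SW(x)}{\SW(w)}=\frac{s/m+(n-s)/2}{s/m}\ge 1+\frac m2\left(\frac nt-1\right).
\]
If $k=O(m)$ and $\lambda=\Omega(m)$, then $t=O(\lambda/m)$, so $n/t=\Omega(km)$ and the bound is $\Omega(km^2)$.
\end{proof}

For even $m\ge 2k$ and $\lambda$ divisible by $m/2$, the bound equals $km^2/4-m/2+1$. We next check that it has the right order in general, and hence that the two conditions in the theorem lose nothing. Here and below, we use the following estimates for positive integers $\ell$ and $h$:
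\begin{equation}\label{eq:rounding}
\frac{\ell}{\lceil \ell/h\rceil}\ge\frac{\min\{\ell,h\}}{2},
\qquad\text{and}\qquad
\lceil \ell/h\rceil\le\lceil \ell/2\rceil\le\frac{2\ell}{3}\quad\text{if }\ell,h\ge2 .
\end{equation}

\begin{corollary}\label{cor:tight}
For $m\ge4$ and $n\ge2$, the best possible distortion of a deterministic ordinal distributed mechanism is $\Theta(m\min\{k,m\}\min\{\lambda,m\})$.
\end{corollary}

\begin{proof}
We have $h\ge2$, and $k\ge2$ or $\lambda\ge2$, so $t\le2n/3$ by~\eqref{eq:rounding}. The bound of Theorem~\ref{thm:main} is therefore at least $mn/(6t)\ge m\min\{k,h\}\min\{\lambda,h\}/24$.

For the upper bound, consider {\sc Plurality-of-Plurality}, which picks a most frequent first choice in each district and then a most frequent representative. Its winner represents at least $k/\min\{k,m\}$ districts. In each of them it is ranked first by at least $\lambda/\min\{\lambda,m\}$ agents, who have value at least $1/m$ for it. No alternative has social welfare above $n=k\lambda$, and the bound follows.
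\end{proof}

The same choice of $W$ works for cardinal mechanisms. \citet[Theorem~3.1]{FV23} use unanimity to prevent $x$ from being elected in the districts that value it. Following the tournament idea of \citet{AKNPS25}, we achieve this by choosing $x$ suitably.

\begin{theorem}\label{thm:cardinal}
For $m\ge8$ and $k\ge2$, every deterministic cardinal distributed mechanism has distortion $\Omega(m\min\{k,m\})$, and this is tight.
\end{theorem}

\begin{proof}
Define balanced lists with $h=\lfloor m/4\rfloor$, and let $r=\lceil k/h\rceil$. For each nonempty $S\subseteq A$, fix a district $d(S)$ in which every agent has value $1/|S|$ for each member of $S$. We may assume that its representative is in $S$, since otherwise $k$ copies of it give infinite distortion. Thus, in each of the $\binom m2$ pairs $\{a,b\}$, one alternative represents $d(\{a,b\})$ and the other loses. Some alternative $x$ loses at least $\lceil(m-1)/2\rceil\ge2h$ times. Let $B$ be the set of alternatives to which it loses.

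Let $W$ be the set of alternatives that $\fov$ returns on balanced lists in $B^k$. Any $h$ members of $B$ include a member of $W$, so $|W|\ge h$. The representative $w$ of $d(W)$ is in $W$, and so $w=\fov(y_1,\ldots,y_k)$ for some balanced list in $B^k$. Let the $j$-th district be $d(W)$ if $y_j=w$, and $d(\{y_j,x\})$ otherwise. Then $w$ wins, $\SW(w)\le r\lambda/h$, and $\SW(x)\ge(k-r)\lambda/2$. By~\eqref{eq:rounding}, the distortion is at least
\[
\frac{h(k-r)}{2r}\ge\frac{hk}{6r}\ge\frac{h\min\{k,h\}}{12}.
\]

For tightness, use {\sc Plurality-of-Range-Voting} \citep{FMV20}, in which each district elects an alternative of maximum total value for its own agents and a most frequent representative wins. The winner collects at least $\lambda/m$ from each of at least $k/\min\{k,m\}$ districts, so the distortion is at most $m\min\{k,m\}$.
\end{proof}

\section{Randomized mechanisms}
When $\fov$ is randomized, it is no longer enough that one representative has low social welfare. \citet[Theorem~4.7]{FV23} assume a fixed tie-breaking order so as to control all the representatives at once. We instead apply the pigeonhole step to $\fin$ and then average.

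\begin{theorem}\label{thm:randomized}
For $m\ge8$ and $\lambda\ge2$, every ordinal randomized-of-deterministic mechanism has distortion $\Omega(m\min\{k,m\}\min\{\lambda,m\})$, and this is tight.
\end{theorem}

\begin{proof}
As in Theorem~\ref{thm:main}, we may assume that every representative is ranked first by an agent of its district. Define balanced lists with $h=\lfloor m/4\rfloor$, fix an alternative $x$, and let $B=A\setminus\{x\}$. For $T\subseteq B$, a {\em $T$-district} is a district in which
\begin{itemize}
\item every agent ranks a member of $T$ first, $x$ second, the rest of $T$ next, and $B\setminus T$ last;
\item the first choices form a balanced list.
\end{itemize}
Let $W(T)$ be the set of representatives of $T$-districts. Any $h$ members of $T$ can supply all the first choices of a $T$-district, so $|T\setminus W(T)|<h$.

Choose a set $R\subseteq B$ of size $2h$ and then an element $b\in R$, both uniformly at random, and write $T_b=(B\setminus R)\cup\{b\}$. The map $(R,b)\mapsto(T_b,b)$ is a bijection onto the pairs $(T,b)$ with $b\in T\subseteq B$ and $|T|=m-2h$. Conditioned on the set $T_b$, the element $b$ is therefore uniform in it, and
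\[
\Pr[b\notin W(T_b)]<\frac{h}{m-2h}\le\frac12 .
\]
Hence we can fix $R$ so that at least $h$ of its members $b$ satisfy $b\in W(T_b)$. For $h$ such members, pick a $T_b$-district $d_b$ represented by $b$. Form an instance with $k$ districts by cycling through these $h$ districts.

In each copy of $d_b$, give the agents who rank $b$ first value $1/(m-2h+1)\le2/m$ for each member of $T_b\cup\{x\}$. Give every other agent value $1/2$ for each of her first two choices. These values agree with the rankings. Since $b\notin T_{b'}$ for distinct $b,b'\in R$, a representative $b$ is valued only by the agents who rank it first in copies of $d_b$. So {\em every} representative has social welfare at most $\frac2m\lceil k/h\rceil\lceil\lambda/h\rceil$. By~\eqref{eq:rounding}, at least a third of the agents in each district have value $1/2$ for $x$, so $\SW(x)\ge k\lambda/6$. Whatever distribution $\fov$ uses, the distortion is at least
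\[
\frac{m}{12}\cdot\frac{k}{\lceil k/h\rceil}\cdot\frac{\lambda}{\lceil\lambda/h\rceil}
\ge\frac{m\min\{k,h\}\min\{\lambda,h\}}{48}.
\]
The upper bound in Corollary~\ref{cor:tight} matches this up to a constant factor.
\end{proof}

\section{Open Problems}
We have not optimized constants. For deterministic ordinal mechanisms with even $m\ge2k$ and $\lambda$ divisible by $m/2$, Theorem~\ref{thm:main} gives about $km^2/4$, whereas \citet{FMV20} prove an upper bound of $1+3km^2/4$ for {\sc Plurality-of-Plurality}. It would be interesting to find the exact optimum. Our proofs also rely on each district passing on a single alternative. A natural next question is how the distortion decreases when a district may pass on a short list of alternatives instead.

\begin{thebibliography}{10}

\bibitem[Abam et~al.(2025)]{AKNPS25}
Mohammad~Ali Abam, Davoud Kareshki, Marzieh Nilipour, Mohammad~Hossein Paydar, and Masoud Seddighin.
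\newblock Tight bounds on the distortion of randomized and deterministic distributed voting.
\newblock In \emph{Advances in Neural Information Processing Systems 38 (NeurIPS)}, 2025. arXiv:2509.17134.

\bibitem[Anshelevich et~al.(2021)]{AFSV21}
Elliot Anshelevich, Aris Filos-Ratsikas, Nisarg Shah, and Alexandros~A. Voudouris.
\newblock Distortion in social choice problems: The first 15 years and beyond.
\newblock In \emph{Proceedings of the 30th International Joint Conference on Artificial Intelligence (IJCAI)}, pages 4294--4301, 2021.

\bibitem[Anshelevich et~al.(2022)]{AFV22}
Elliot Anshelevich, Aris Filos-Ratsikas, and Alexandros~A. Voudouris.
\newblock The distortion of distributed metric social choice.
\newblock \emph{Artificial Intelligence}, 308:103713, 2022.

\bibitem[Caragiannis and Procaccia(2011)]{CP11}
Ioannis Caragiannis and Ariel~D. Procaccia.
\newblock Voting almost maximizes social welfare despite limited communication.
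\newblock \emph{Artificial Intelligence}, 175(9--10):1655--1671, 2011.

\bibitem[Caragiannis et~al.(2017)]{CNPS17}
Ioannis Caragiannis, Swaprava Nath, Ariel~D. Procaccia, and Nisarg Shah.
\newblock Subset selection via implicit utilitarian voting.
\newblock \emph{Journal of Artificial Intelligence Research}, 58:123--152, 2017.

\bibitem[Filos-Ratsikas et~al.(2020)]{FMV20}
Aris Filos-Ratsikas, Evi Micha, and Alexandros~A. Voudouris.
\newblock The distortion of distributed voting.
\newblock \emph{Artificial Intelligence}, 286:103343, 2020.

\bibitem[Filos-Ratsikas and Voudouris(2023)]{FV23}
Aris Filos-Ratsikas and Alexandros~A. Voudouris.
\newblock Revisiting the distortion of distributed voting.
\newblock arXiv:2301.03279, 2023. Journal version in \emph{Theory of Computing Systems}, 68(5):1138--1159, 2024.

\bibitem[G{\"a}rtner and Welzl(2001)]{GW01}
Bernd G{\"a}rtner and Emo Welzl.
\newblock A simple sampling lemma: Analysis and applications in geometric optimization.
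\newblock \emph{Discrete \& Computational Geometry}, 25(4):569--590, 2001.

\bibitem[Procaccia and Rosenschein(2006)]{PR06}
Ariel~D. Procaccia and Jeffrey~S. Rosenschein.
\newblock The distortion of cardinal preferences in voting.
\newblock In \emph{International Workshop on Cooperative Information Agents (CIA)}, pages 317--331, 2006.

\bibitem[Voudouris(2025)]{V25}
Alexandros~A. Voudouris.
\newblock Metric distortion of obnoxious distributed voting.
\newblock \emph{Information Processing Letters}, 2025. arXiv:2412.11492.

\end{thebibliography}

\end{document}
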